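# Is Debiasing Needed for Feature Screening by Subsampling? Sharp Bounds for the Expected R-Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** The features of a massive dataset can be screened by averaging the R-squared over subsamples of size $n$. The average has a bias of order $n^{-1}$, which the jackknife reduces to $n^{-2}$. We ask whether this bias can actually hide a signal. For every linear model with $q$ regressors and exchangeable errors, we prove the sharp inequality $E(R^2)\ge q/n$, against the null value $q/(n-1)$. If the errors are symmetric and three residual degrees of freedom remain, every signal strictly raises $E(R^2)$. Hence, when the marginal errors are symmetric and independent of the covariate, subsamples of size five screen consistently without any moment condition. Under skewed errors with bounded kurtosis, only signals with population R-squared $O(n^{-4})$ can be hidden. This order is exact, and the jackknife does not improve it. Pairing the observations removes the blind zone with $n=8$, and also covers a class of correlated non-Gaussian designs.

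**KEY WORDS:** Coefficient of determination; Exchangeability; Feature screening; Jackknife; Subsampling.

## 1 Introduction

Sure independence screening (Fan and Lv, 2008) ranks $p$ covariates by their marginal R-squared. For data too large for memory, Zhu et al. (2022) compute the R-squared on $B$ subsamples of size $n$. They study the simple average (AVS), its jackknife debiased version (DAS), and an aggregated moment measure (AMS). Wu et al. (2023) develop the jackknife theory, and Li et al. (2020) debias the components of a screening measure instead.

In these works the bias is treated as an error which the signal has to exceed. Screening, however, only compares active covariates with inactive ones, and a bias common to both does no harm. The relevant question is therefore a different one. *Can a true signal push the expected R-squared below its null value, and how strong can such a signal be?*

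The null value is classical. It equals $q/(n-1)$ for any exchangeable errors (Pitman, 1937; Box and Watson, 1962). Under an alternative, exact moments are known for normal errors (Cramer, 1987) and multivariate $t$ errors (Ohtani and Tanizaki, 2004). For general errors there are large sample results (Srivastava et al., 1995; Dedecker et al., 2024). We are not aware of an earlier distribution-free comparison with the null value at fixed $n$.

This article gives such a comparison. Table 1 shows its consequences for screening. Our results allow much heavier tails than the sub-Gaussian theory of Zhu et al. (2022), while assuming more about the dependence between a covariate and the response.

**Table 1:** Order of the population R-squared above which separation from inactive covariates is guaranteed. A qualitative covariate has $l_j$ levels with probabilities $\pi_{jl}$. The last three rows use Assumption 1.

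| Measure | Quantitative | Qualitative |
|---|---|---|
| AVS, bias bound of Zhu et al. (2022) | $n^{-1}$ | $n^{-1}l_j$ |
| DAS, bias bound of Zhu et al. (2022) | $n^{-2}$ | $n^{-2}\sum_l\pi_{jl}^{-1}$ |
| AVS, bounded kurtosis | $n^{-4}$ | $n^{-4}\sum_l\min(\pi_{jl}^{-1},n)$ |
| AVS, symmetric errors, $n\ge5$ | $0$ | $0$ |
| Paired AVS, $n\ge 8$ | $0$ | $0$ |

Section 2 defines the measures, Section 3 states the results, and Section 4 discusses their scope. The proofs and technical lemmas are collected in the Appendices.

## 2 Feature Screening without Debiasing

### 2.1 Model and Notations

The data are $N$ independent copies of $(Y,X_1,\dots,X_p)$, with $p\ge2$. Each $X_j$ is either quantitative, in which case we put $l_j=2$, or qualitative with $l_j$ levels of probabilities $\pi_{jl}>0$. A random variable is called continuous if it has no atoms.

**Assumption 1 (Marginal Model).** *We have $Y=f_j(X_j)+e_j$, where $e_j$ is continuous and independent of $X_j$. The function $f_j$ is linear if $X_j$ is quantitative, and arbitrary otherwise.*

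We call $X_j$ *active* if $f_j(X_j)$ is not constant. When $Y$ has finite variance, $\rho_j^2$ denotes the population R-squared of $Y$ on $X_j$.

In a linear model with independent continuous noise, Assumption 1 holds for mutually independent covariates with arbitrary distributions. It also holds for jointly normal covariates with an arbitrary covariance matrix, and for any covariate independent of $Y$.

### 2.2 Screening Measures and Sampling Schemes

On a subsample, regress $Y$ on an intercept and $X_j$, using dummies for a qualitative covariate. Thus each subsample is centered by its own means. Let $R_j^2=1-\mathrm{RSS}/\mathrm{TSS}$, with $R_j^2=1$ if $\mathrm{TSS}=0$. Let $q_j\le l_j-1$ be the rank of the centered design, and define

$$T_j=\Big(R_j^2-\frac{q_j}{n-1}\Big)I(n-1-q_j\ge3),\qquad \widehat G_j=\frac1B\sum_{k=1}^BT_{j(k)},\qquad G_j=E(T_j).$$

Here $T_{j(k)}$ is computed on the $k$th subsample. We call $G_j$ the *gap*. The indicator equals one whenever $n\ge l_j+3$. For continuous covariates and $n\ge5$, $\widehat G_j$ is the averaged R-squared minus $1/(n-1)$, so it gives exactly the AVS ranking.

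We allow three sampling schemes, with $N\ge2n$.

- Random addressing (RAS) draws each subsample as $n$ distinct random records.
- Sequential addressing (SAS) reads $n$ consecutive records from a uniform starting point in $\{1,\dots,N-n+1\}$.
- Divide and conquer (DC) uses disjoint blocks.

Under RAS and SAS the $B$ draws are independent and may overlap. Write $B_*=\min\{B,\lfloor N/n\rfloor-1\}$. Sampling with replacement within a subsample is treated in Remark 5.

## 3 Theoretical Properties

### 3.1 Sharp Bounds for the Expected R-Squared

We start with a fixed design containing an intercept. Its centered columns have rank $q$, where $1\le q\le n-2$, and $d=n-1-q$ is the number of residual degrees of freedom. The response vector is $\mu+\varepsilon$, with $\mu$ in the column space. Let $x$ and $e$ be the centered versions of $\mu$ and $\varepsilon$, and let $u=\|x\|^2/(\|x\|^2+\|e\|^2)$.

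**Theorem 1.** *Let $\varepsilon$ be exchangeable, with $e\neq0$ almost surely.*

*(a) We have $E(R^2)\ge q/n$. For every $n$ and $q$, equality is attained by some model.*

*(b) If $e$ and $-e$ have the same distribution and $d\ge3$, then*

$$\frac{d}{n-1}\cdot\frac{E\{u(d-3+4u)\}}{d+1}\ \le\ E(R^2)-\frac q{n-1}\ \le\ \frac d{n-1}E(u).\tag{3.1}$$

*In particular, $E(R^2)>q/(n-1)$ whenever $x\ne0$. This conclusion can fail when $d=2$.*

**Corollary 1.** *Under Assumption 1, $G_j=0$ if $X_j$ is inactive. Suppose that $X_j$ is active and $n\ge5$. If $e_j$ is symmetric about some point, or if $X_j$ is quantitative and symmetric about some point, then $G_j>0$.*

Appendix A.1 contains both proofs.

**Remark 1.** Neither result has a moment condition, and the size $n=5$ does not depend on the number of levels. By (3.1), the mean of the adjusted R-squared lies between $\{1-4/(d+1)\}E(u)$ and $E(u)$. Under symmetry, a small subsample therefore attenuates a signal but cannot cancel it.

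### 3.2 The Blind Zone under Skewed Errors

Without symmetry an active covariate can have a negative gap. The next condition lets us bound the size of such signals.

**Assumption 2 (Kurtosis).** *There is a constant $K\ge1$ such that $E(\xi-E\xi)^4\le K\{\mathrm{var}(\xi)\}^2<\infty$ for $\xi=f_j(X_j)$ and for $\xi=e_j$.*

Put $\Pi_j=1$ for a quantitative covariate and $\Pi_j=\sum_l\min(\pi_{jl}^{-1},n)$ for a qualitative one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\ge\max(16,2l_j)$. There are constants $c,C>0$, depending only on $K$, such that*

*(a) $c\rho_j^2-C\Pi_jn^{-4}\le G_j\le C\rho_j^2+C\Pi_jn^{-4}$;*

*(b) $\mathrm{var}(T_j)\le C(\rho_j^4+l_jn^{-2})$.*

We next show that the order $n^{-4}$ is exact, and examine the jackknife. Consider a single covariate with $l$ levels ($l=2$ if quantitative), and write $G(n)$ for its gap at subsample size $n$. The DAS measure averages $nR^2-(n-1)n^{-1}\sum_iR^2_{-i}$, where $R^2_{-i}$ omits the $i$th record. For $n\ge l+4$, its mean exceeds that of an inactive covariate with the same distribution by

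$$G_{\mathrm{DAS}}(n)=nG(n)-(n-1)G(n-1).$$

**Theorem 3.** *Let $Y=\beta f(X)+\varepsilon$, where $\varepsilon$ is continuous and independent of $X$.*

*(a) Let $X$, $f$ and $\varepsilon$ not depend on $n$, and let $f(X)$ and $\varepsilon$ be bounded with mean zero and variance one. Either $X$ is continuous, $f(X)=X$ and $\gamma=E(\varepsilon^3)E(X^3)$, or $X$ is qualitative and $\gamma=E(\varepsilon^3)\sum_{r=1}^lf(r)$. If $\beta=t/n^2$ with $t$ fixed, then as $n\to\infty$,*

$$n^4G(n)\to t(t-2\gamma),\qquad n^4G_{\mathrm{DAS}}(n)\to t(t+2\gamma).$$

*(b) Fix $n\ge6$. Let $\beta=1$, $f(X)=X\sim N(0,1)$, and $\varepsilon\sim(1-2/n)N(0,\sigma^{-2})+(2/n)N(0,\sigma^2)$. Then $G_{\mathrm{DAS}}(n)<0<G(n)$ for all large $\sigma$.*

Theorems 2 and 3 are proved in Appendices A.2 and A.3.

**Remark 2.** When $\gamma\ne0$, AVS misses the slopes between $0$ and about $2\gamma/n^2$. The jackknife reflects this interval about zero and does not shorten it. Part (b) shows that it also destroys the guarantee of Corollary 1. For a qualitative covariate, the maximum of $\{\sum_rf(r)\}^2$ over standardized $f$ is $\sum_r\pi_r^{-1}-l^2$. Rare levels therefore do enlarge the blind zone, as the factor $\Pi_j$ indicates.

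### 3.3 The Paired Measure and Correlated Designs

The blind zone can be removed by the usual symmetrization device. Let $n=2m\ge8$. Split each subsample into $m$ pairs, take differences within pairs, and regress through the origin. Let $\widetilde R_j^2$ be the uncentered R-squared and $\widetilde q_j$ the rank of the differenced design. The *paired AVS measure* is the average of

$$\widetilde T_j=(\widetilde R_j^2-\widetilde q_j/m)\,I(m-\widetilde q_j\ge3),$$

and its gap is $\widetilde G_j=E(\widetilde T_j)$. For this measure, Assumption 1 can be replaced by the following condition. A prime denotes an independent copy of the record.

**Assumption 3 (Positively Dependent Magnitudes).** *The variables $X_j$ and $Y$ are continuous, and $U=X_j-X_j'$ and $V=Y-Y'$ satisfy $P(|U|\le s,|V|\le t)\ge P(|U|\le s)P(|V|\le t)$ for all $s,t\ge0$.*

**Theorem 4.** *Let $n\ge8$ be even.*

*(a) Under Assumption 1, $\widetilde G_j>0$ if $X_j$ is active, and $\widetilde G_j=0$ otherwise.*

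*(b) Under Assumption 3, $\widetilde G_j\ge0$, with equality if and only if $U$ and $V$ are independent. If also $X_j$ and $Y$ have kurtosis at most $K$, then $\widetilde G_j\ge c\rho_j^2\min(1,n^2\rho_j^2)$, where $c>0$ depends only on $K$.*

See Appendix A.4 for the proof.

**Remark 3.** Eskenazis et al. (2018, Theorem 16) show that any two symmetric convex sets are positively correlated under a product of centered Gaussian scale mixtures. Hence Assumption 3 holds if $X_j$ and $Y$ are nonzero linear combinations of independent variables $\xi_r$ whose differences $\xi_r-\xi_r'$ are such mixtures.

This includes normal, Laplace, Student and symmetric stable components. It also includes Gamma components, whose differences have characteristic function $(1+t^2)^{-\alpha}$ up to scale. Thus it covers the correlated Gamma design in Section A.3 of the supplement to Zhu et al. (2022), with normal noise.

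In this class the bias itself carries information. If $X=\xi_1+\xi_2$ and $Y=\xi_1-\xi_2$ with identically distributed Gamma components, the population R-squared is zero. Nevertheless $\mathrm{cov}(U^2,V^2)>0$, so the gap is positive.

### 3.4 Screening Consistency

We now turn the gaps into selection guarantees. All quantities except $K$ may depend on $N\to\infty$.

**Theorem 5.** *Use any of the RAS, SAS and DC schemes.*

*(a) Let $0<\Delta\le1$ and $\log p=o(B_*\Delta^2)$. With probability tending to one, $\{j:\widehat G_j>\Delta/2\}$ contains every $j$ with $G_j\ge\Delta$ and no $j$ with $G_j\le0$. The same is true of the paired measure.*

*(b) Let Assumptions 1 and 2 hold for all $j$. Put $l=\max_jl_j$, and let $n\ge\max(16,2l)$ and $0<R_{\min}\le1$. Suppose that*

$$\max_j\Pi_j=o(n^4R_{\min}),\qquad \log p=o\big(B_*\min\{R_{\min},\,n^2R_{\min}^2/l\}\big).\tag{3.2}$$

*Then there are $c_1,c_2>0$, depending only on $K$, such that $\widehat{\mathcal M}=\{j:\widehat G_j>c_1R_{\min}\}$ satisfies*

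$$P\Big(\{j:\rho_j^2\ge R_{\min}\}\subset\widehat{\mathcal M}\subset\{j:\rho_j^2\ge c_2R_{\min}\}\Big)\to1.$$

*On this event, $|\widehat{\mathcal M}|\le\sum_j\rho_j^2/(c_2R_{\min})$.*

The proof appears in Appendix A.5. We add three remarks.

**Remark 4.** Take quantitative covariates and $R_{\min}=N^{-\nu}$ with $0<\nu<1/2$. The bias bounds of Zhu et al. (2022) fall below the signal when $n\gg N^\nu$ for AVS and when $n\gg N^{\nu/2}$ for DAS. By (3.2), undebiased AVS needs only $n\gg N^{\nu/4}$. Their condition $\log p+\log B\ll n^{1/2}$ is not needed either.

Under the symmetry condition of Corollary 1, (3.1) and (A.4) give $G_j\ge c\rho_j^2$ already at $n=6$. Sure screening then holds whenever $\log p=o(B_*N^{-2\nu})$. For qualitative covariates we have $\Pi_j\le nl$, so the first condition in (3.2) holds when $R_{\min}\gg ln^{-3}$, however rare the levels are.

**Remark 5.** Suppose that RAS samples with replacement within a subsample. Redrawing every subsample that contains a repeated record yields the scheme of Section 2.2. The expected fraction redrawn is at most $n^2/(2N)$, so the measures change by $O_p(n^2/N)$ uniformly in $j$. Theorem 5 remains valid if $n^2/N=o(\Delta)$ in (a) and $n^2/N=o(R_{\min})$ in (b).

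**Remark 6.** Small subsamples can succeed where the whole sample fails. Let the covariates be independent $N(0,1)$, and let $Y=X_1+\varepsilon$ with Cauchy noise. By Corollary 1 and Theorem 5(a), AVS with $n=5$ ranks $X_1$ first with probability tending to one if $\log p=o(B_*)$.

On the whole sample, $\|x\|^2/\|e\|^2=O_p(N^{-1})$, which gives $NR_1^2=O_p(1)$. The other $NR_j^2$ are independent and asymptotically $\chi_1^2$. Hence the whole sample rank of $X_1$ is of order $p$.

## 4 Concluding Remarks

Under Assumption 1, almost all of the subsampling bias is irrelevant to screening. What remains is a skewness term, which pairing removes and the jackknife does not.

Our screening guarantees need Assumption 1 or 3. Outside these classes the bias bounds of Zhu et al. (2022) remain the available guarantee. We also do not claim that AVS is more efficient than aggregated moments under light tails. Finally, the extremal examples for Theorem 1 have exchangeable but dependent errors. Whether the averaged R-squared detects every signal with $n=3$ or $4$ under independent symmetric errors is left open.

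## Appendix A: Proof of the Main Theorems

We drop the index $j$. Let $H=\mathbf 1^\perp\subset\mathbb R^n$ and, except for the paired measure, $m=\dim H=n-1$. Let $P$ project onto the centered column space, and let $Q$ project onto its orthogonal complement in $H$. Define

$$a=\|x\|^2,\quad b=\|e\|^2,\quad D=\frac{\|Qe\|^2}{b},\quad \zeta=\frac{2x^\top e}{a+b},\quad W=1-R^2\in[0,1].$$

Since $Qx=0$, we have $W\|x+e\|^2=\|Qe\|^2$. Equivalently,

$$W(1+\zeta)=(1-u)D.\tag{A.1}$$

Write $E^*$ for the expectation given the design and the unordered values of $e$. By Lemma B.1,

$$E^*(e)=0,\qquad E^*(ee^\top)=(b/m)I_H.\tag{A.2}$$

Thus $E^*(D)=d/m$ and $E^*(x^\top e)^2=ab/m$. If $x=0$, then $W=D$ and $E^*(R^2)=q/m$.

### A.1 Proof of Theorem 1 and Corollary 1

**1. Proof of (a).**

*Step 1 (Inequality).* Work under $E^*$ and rescale so that $b=1$. Put $\theta=m/n$ and

$$\xi=1-\theta\|x+e\|^2=n^{-1}-\theta a-2\theta x^\top e.$$

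Then $W-\theta D=W\xi\le\max(\xi,0)$. By (A.2),

$$E^*\xi=n^{-1}-\theta a,\qquad E^*\xi^2=(n^{-1}-\theta a)^2+4\theta a/n=(n^{-1}+\theta a)^2.$$

As in the bound of Scarf (1958),

$$E^*\max(\xi,0)=\tfrac12(E^*\xi+E^*|\xi|)\le\tfrac12\{E^*\xi+(E^*\xi^2)^{1/2}\}=n^{-1}.$$

Hence $E^*W\le\theta d/m+1/n=1-q/n$.

*Step 2 (Equality).* Let the regressors be the indicators of the first $q$ observations. Let $\mu_i=0$ for $i\le q$ and $\mu_i=-1/(n-q)$ otherwise. Let $\varepsilon$ be a uniformly chosen coordinate vector. If its nonzero entry is among the first $q$, the fit is perfect and $R^2=1$. Otherwise all fitted values vanish and $R^2=0$. So $E(R^2)=q/n$.

**2. Proof of (b).**

*Step 1 (Inequalities).* Assume $x\ne0$. Put $S^2=(x^\top e)^2/(ab)$ and $w=4u(1-u)\le1$. Then $\zeta^2=wS^2$ and $D\le1-S^2$. Let $\overline W$ be the average of $W$ at $e$ and at $-e$. By symmetry, $E(W)=E(\overline W)$.

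If $D=0$, then $\overline W=0$. If $D>0$, then $S^2<1$, and (A.1) gives

$$\overline W=\frac{(1-u)D}{1-wS^2}=(1-u)D\,h(Z),\qquad Z=\frac{S^2}{1-S^2},\qquad h(z)=\frac{1+z}{1+(1-w)z}.$$

On $[0,\infty)$ the function $h$ is concave, nondecreasing and at least one. Under the probability measure with density $D/E^*(D)$, the mean of $Z$ is at most $E^*(S^2)/E^*(D)=1/d$. By Jensen's inequality,

$$(1-u)\frac dm\le E^*\overline W\le(1-u)\frac dm\cdot\frac{d+1}{d+1-w}.$$

Subtracting from $d/m$ gives

$$\frac dm\cdot\frac{u(d-3+4u)}{d+1-w}\le\frac dm-E^*\overline W\le\frac dm\,u.$$

For $d\ge3$ the numerator on the left is nonnegative, so we may replace $d+1-w$ by $d+1$. Taking expectations proves (3.1).

*Step 2 (Failure for $d=2$).* Let $n=4$, with regressor $(1,1,-1,-1)^\top$ and slope $1/8$. Let $\varepsilon$ be uniform on the eight signed coordinate vectors. Then $R^2$ equals $9/17$ or $1/9$ with equal probabilities. Its mean is $49/153<1/3$.

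**3. Proof of Corollary 1.** Condition on the design. The inactive case is $x=0$. For a symmetric $e_j$, apply (b). For a symmetric quantitative covariate, reflection changes $x$ into $-x$ and preserves $P$. Hence $E(W)=E(\overline W)$ again, and Step 1 of (b) applies.

It remains to check that $\{x\ne0,\ d\ge3\}$ has positive probability. For a quantitative covariate, every nonconstant subsample qualifies. For a qualitative one, place $n-1$ records in one level and the last record in a level with a different value of $f$. ∎

### A.2 Proof of Theorem 2

Normalize $\mathrm{var}(Y)=1$, so that $\mathrm{var}\{f(X)\}=\rho^2$. Since $d\ge n/2\ge8$, we have $T=d/m-W$ and $(d-4)/m\ge1/4$.

**1. Proof of (a).** We may assume $\rho\neq0$.

*Step 1 (An exact identity).* Multiplying (A.1) by $1-\zeta$ gives $W=(1-u)D(1-\zeta)+\zeta^2W$. Put $\kappa=n/\{(n-1)(n-2)\}$. Expand $Q$ in an orthonormal basis of its range and apply Lemma B.1. Since $Q_{ii}=1-n^{-1}-P_{ii}$ and $\sum_ix_i=0$, we obtain

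$$E^*\{(x^\top e)\|Qe\|^2\}=\kappa\sum_ie_i^3\sum_ix_iQ_{ii}=-\kappa\sum_ie_i^3\sum_ix_iP_{ii}.$$

Therefore

$$E^*T=\frac dm\,u-E^*(\zeta^2W)-J,\qquad J=\frac{2\kappa\sum_ie_i^3\sum_ix_iP_{ii}}{(a+b)^2}.\tag{A.3}$$

Here $0\le E^*(\zeta^2W)\le E^*\zeta^2\le4u/m$.

*Step 2 (The skewness term).* Let $\Gamma=\sum_ie_i^4/b^2$ and $\Lambda=\sum_iP_{ii}^2$. By the Cauchy–Schwarz inequality, $(\sum_ie_i^3)^2\le b^3\Gamma$ and $(\sum_ix_iP_{ii})^2\le a\Lambda$. Hence

$$|J|\le2\kappa(u\Gamma\Lambda)^{1/2}\le u/8+8\kappa^2\Gamma\Lambda,$$

and

$$u/8-8\kappa^2\Gamma\Lambda\le E^*T\le 9u/8+8\kappa^2\Gamma\Lambda.$$

The variables $\Gamma$ and $\Lambda$ are independent, and $E\Gamma\le C/n$ by Lemma B.2. For a quantitative covariate, $P_{ii}=x_i^2/a$, and the same lemma gives $E\Lambda\le C/n$.

For a qualitative covariate, let $n_r$ be the level counts. Then $P_{ii}=n_r^{-1}-n^{-1}$ on level $r$, so $\Lambda\le\sum_{r:n_r>0}n_r^{-1}$. The contribution of level $r$ has mean at most

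$$\min\{1,\,2E(n_r+1)^{-1}\}\le\min\{1,\,2/(n\pi_r)\}.$$

In both cases, $\kappa^2E(\Gamma\Lambda)\le C\Pi n^{-4}$.

*Step 3 (The signal term).* We have $Ea=m\rho^2$, $Ea^2\le Kn^2\rho^4$ and $E(ab)\le m^2\rho^2$. By the Cauchy–Schwarz inequality, for every $n\ge4$,

$$E(u)\ge\frac{(Ea)^2}{E\{a(a+b)\}}\ge\frac{\rho^2}{2K+1}.\tag{A.4}$$

If $\rho^2\le1/2$, Lemma B.2 gives $E(u)\le12\rho^2+e^{-n/(48K)}$. If $\rho^2>1/2$, this bound is trivial. The exponential term is at most $Cn^{-4}$, and (a) follows.

**2. Proof of (b).** Let $y=x+e$ and $M=P-(q/m)(P+Q)$. Then $M\mathbf 1=0$, $\mathrm{tr}(M)=0$ and $\|M\|_F^2=qd/m\le l$. Moreover,

$$T\|y\|^2=y^\top My=(d/m)(a+2x^\top e)+e^\top Me.$$

We have $Ea^2\le Kn^2\rho^4$ and $E(x^\top e)^2\le n\rho^2$. Given the design, $e^\top Me$ is a mean zero quadratic form in the independent errors, so $E(e^\top Me)^2\le(K+1)l$.

The kurtosis of $Y$ is at most $\max(K,3)$. Lemma B.2 and $|T|\le1$ therefore give

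$$E(T^2)\le C(\rho^4+\rho^2/n+l/n^2)+e^{-cn}.$$

Since $2\rho^2/n\le\rho^4+n^{-2}$, the claim follows. ∎

### A.3 Proof of Theorem 3

**1. Proof of (a).** Let the subsample size be $k\in\{n-1,n\}$, with $\beta=t/n^2$ in both cases. Collect the sample averages of $f,f^2,f^3,\varepsilon,\varepsilon^2,\varepsilon^3$ and $f\varepsilon$ in a vector. In the qualitative case, add the averages of the level indicators and of their products with $\varepsilon$. Let $\mathcal E$ be the event that this vector lies in a fixed small ball around its mean.

By Hoeffding's inequality, $P(\mathcal E^c)\le Ce^{-cn}$. By (A.3), $G(k)$ is the mean of the bounded variable $ud/(k-1)-\zeta^2W-J$. We may therefore restrict this mean to $\mathcal E$, where $d=k-l$.

Let $v_f,v_\varepsilon$ be the second central sample moments, and $s_f,s_\varepsilon$ the third ones. Let $S$ be the sample correlation of $f(X)$ and $\varepsilon$. On $\mathcal E$ we have $a=k\beta^2v_f$, $b=kv_\varepsilon$ and $\sum_ix_iP_{ii}=\beta L$. Here $L=s_f/v_f$ in the quantitative case and $L=\sum_r\{f(r)-\bar f\}$ in the qualitative case. Uniformly on $\mathcal E$,

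$$u=\beta^2F_1+O(\beta^4),\qquad\zeta^2W=4\beta^2F_2+O(|\beta|^3),\qquad J=\frac{2\beta F_3}{(k-1)(k-2)}+O(|\beta|^3),$$

where $F_1=v_f/v_\varepsilon$, $F_2=S^2DF_1$ and $F_3=s_\varepsilon L/v_\varepsilon^2$.

These are smooth functions of the vector of averages. Their values $F_i^0$ at its mean are $1$, $0$ and $\gamma$. A second order Taylor expansion with third order remainder gives $E(F_iI_{\mathcal E})=F_i^0+c_i/k+O(k^{-3/2})$. Consequently, for constants $c'$ and $c''$ that do not depend on $k$,

$$kG(k)=\beta^2(k+c')-2\beta(\gamma k^{-1}+c''k^{-2})+O(n^{-9/2}).$$

Dividing by $k=n$ gives the first limit. Subtracting the case $k=n-1$ from the case $k=n$ gives the second.

**2. Proof of (b).** Corollary 1 gives $G(n)>0$. Let $\sigma\to\infty$ and $k\in\{n-1,n\}$. If no error in the subsample comes from the second component, then $R^2\to1$. Otherwise the response vector divided by $\sigma$ converges to a nonconstant vector independent of the covariate. By (A.2) applied to the covariate, the limiting R-squared then has mean $1/(k-1)$.

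Hence $G(k)\to(1-2/n)^k(k-2)/(k-1)$, and

$$G_{\mathrm{DAS}}(n)\to-\Big(1-\frac2n\Big)^{n-1}\frac{n^2-5n+5}{(n-1)(n-2)}<0.\qquad∎$$

### A.4 Proof of Theorem 4

**1. Proof of (a).** The differenced errors are independent, identically distributed, symmetric and continuous. Given the design and their unordered absolute values, they satisfy (A.2) with $H=\mathbb R^m$. The differenced signal lies in the span of the differenced design. Thus the null identity and the proof of Theorem 1(b) apply with $d=m-\widetilde q$.

For an active covariate, the event $\{x\neq0,\ \widetilde q=1\}$ has positive probability. In the qualitative case, let every pair consist of the same two levels with different values of $f$. On this event $d=m-1\ge3$.

**2. Proof of (b).**

*Step 1 (Decomposition).* Let $(U_i,V_i)$, $i\le m$, be the differences. Put $A=U_1^2/\sum_iU_i^2$ and $A'=V_1^2/\sum_iV_i^2$, both of mean $1/m$. For $s,t>0$ define

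$$\varphi(s,t)=E(e^{-sU^2-tV^2}),\qquad\psi(s,t)=E(UVe^{-sU^2-tV^2}).$$

Expand the numerator of $\widetilde R^2=(\sum_iU_iV_i)^2/(\sum_iU_i^2\sum_iV_i^2)$. In the cross terms, write each factor of the denominator as $z^{-1}=\int_0^\infty e^{-sz}ds$. These terms are bounded, so Fubini's theorem gives

$$\widetilde G=m\,\mathrm{cov}(A,A')+m(m-1)\int_0^\infty\!\!\int_0^\infty\psi^2\varphi^{m-2}\,ds\,dt.\tag{A.5}$$

The positivity of the cross term is a bivariate analogue of a known property of self-normalized sums (Jonsson, 2010).

*Step 2 (The covariance).* Let $\mathcal F_i$ be generated by the first $i$ pairs. By independence, $E(A|\mathcal F_i)=\alpha_i(U_1^2,\dots,U_i^2)$ and $E(A'|\mathcal F_i)=\alpha_i'(V_1^2,\dots,V_i^2)$ for bounded functions $\alpha_i$ and $\alpha_i'$. Orthogonality of martingale differences gives

$$\mathrm{cov}(A,A')=\sum_{i=1}^mE\{\mathrm{cov}(\alpha_i,\alpha_i'\mid\mathcal F_{i-1})\}.$$

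In their last arguments, both functions increase when $i=1$ and both decrease when $i\ge2$. By Assumption 3,

$$\Omega(s,t)=P(U^2\le s,V^2\le t)-P(U^2\le s)P(V^2\le t)\ge0.$$

Hoeffding's covariance formula expresses the $i$th conditional covariance as $\iint\Omega\,d\alpha_i\,d\alpha_i'$, which is nonnegative. This is the concordance argument of Lehmann (1966). Thus $\widetilde G\ge0$.

*Step 3 (Equality).* Suppose $\widetilde G=0$. The functions $\alpha_1$ and $\alpha_1'$ are continuous and strictly increasing, and $\Omega$ is right continuous. Hence $\Omega\equiv0$, so $|U|$ and $|V|$ are independent.

Also $\psi\equiv0$. By uniqueness of Laplace transforms, $\mathrm{sign}(UV)$ has conditional mean zero given $(|U|,|V|)$. So do $\mathrm{sign}(U)$ and $\mathrm{sign}(V)$, because $(U,V)$ and $(-U,-V)$ have the same distribution. The four sign patterns are therefore equally likely given the magnitudes, and $U$ and $V$ are independent. Conversely, independence makes both terms of (A.5) vanish.

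*Step 4 (Lower bound).* Scale $U$ and $V$ to unit variance. Their correlation is $\rho$ and their fourth moments are at most $2K$. Hence $|\psi-\rho|\le2K(s+t)$ and $\varphi\ge1-s-t$. Put $\delta=\min\{|\rho|/(8K),1/(4m)\}$. On $(0,\delta]^2$ we have $\psi^2\ge\rho^2/4$ and $\varphi^{m-2}\ge1/2$. By (A.5), $\widetilde G\ge m(m-1)\delta^2\rho^2/8$. ∎

### A.5 Proof of Theorem 5

**1. Proof of (a).** Apply Lemma B.3 with $v=1$ and $s=\Delta/2$, and take a union bound over $j$.

**2. Proof of (b).** Take $c$ and $C$ from Theorem 2. Put $\delta=c/8$, $s_j=\delta(\rho_j^2+R_{\min})$ and $v_j=C(\rho_j^4+l/n^2)$. Then

$$s_j\ge\delta R_{\min},\qquad s_j^2/v_j\ge\delta^2C^{-1}\min(1,n^2R_{\min}^2/l).$$

By Lemma B.3 and (3.2), with probability tending to one, $|\widehat G_j-G_j|\le s_j$ for all $j$. For large $N$ we also have $C\Pi_jn^{-4}\le\delta R_{\min}$. Therefore

$$(c-\delta)\rho_j^2-2\delta R_{\min}\le\widehat G_j\le(C+\delta)\rho_j^2+2\delta R_{\min}.$$

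Both inclusions follow with $c_1=c/2$ and $c_2=c/\{4(C+\delta)\}$. ∎

## Appendix B: Technical Lemmas

**Lemma B.1.** *Let $e$ be a uniformly random permutation of a fixed vector in $\mathbf 1^\perp\subset\mathbb R^n$, with $n\ge3$. Then $Ee=0$ and $E(ee^\top)=\|e\|^2(n-1)^{-1}(I-n^{-1}\mathbf{11}^\top)$. For $x,z\in\mathbf 1^\perp$,*

$$E\{(x^\top e)(z^\top e)^2\}=\frac n{(n-1)(n-2)}\sum_ie_i^3\sum_ix_iz_i^2.$$

*Proof.* These are classical permutation moments (Pitman, 1937). From $\sum_ie_i=0$ we get $Ee_1=0$ and

$$E(e_1e_2)=-\frac{Ee_1^2}{n-1},\qquad E(e_1^2e_2)=-\frac{Ee_1^3}{n-1},\qquad E(e_1e_2e_3)=\frac{2Ee_1^3}{(n-1)(n-2)}.$$

Put $\tau=\sum_ix_iz_i^2$. The sum of $x_iz_jz_k$ equals $-\tau$ over each of the three patterns with exactly two equal indices. It equals $2\tau$ over distinct indices. Adding the contributions gives the formula. ∎

**Lemma B.2.** *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent and identically distributed, with variance one and kurtosis at most $K$. Put $b=\sum_i(\xi_i-\bar\xi)^2$. Then $P(b<n/6)\le e^{-n/(48K)}$ and, with $0/0=0$, $E\{\sum_i(\xi_i-\bar\xi)^4/b^2\}\le C/n$, where $C$ depends only on $K$.*

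*Proof.* Let $k=\lfloor n/2\rfloor\ge n/3$ and $\eta_i=(\xi_{2i}-\xi_{2i-1})^2/2$. Then $b\ge\sum_{i\le k}\eta_i$, $E\eta_i=1$ and $E\eta_i^2\le2K$. Hence $Ee^{-\lambda\eta_i}\le e^{-\lambda+K\lambda^2}$ for $\lambda\ge0$. Markov's inequality with $\lambda=1/(4K)$ gives $P(b<k/2)\le e^{-k/(16K)}$.

For the second claim, the ratio is at most one and $E(\xi_i-\bar\xi)^4\le16K$. Its mean is thus at most $576K/n+e^{-n/(48K)}$. ∎

**Lemma B.3.** *Let $T\in[-1,1]$ be a statistic of $n$ records, with mean $G$ and variance at most $v$. Let $\widehat G$ be its average over the subsamples. Under RAS, SAS or DC, for every $s>0$,*

$$P(|\widehat G-G|\ge s)\le2\exp\big[-B_*\min\{s^2/(16v),\,s/4\}\big].$$

*Proof.* Put $Z_k=T_{(k)}-G$ and let $|\lambda|\le1/2$. Averaging over subsets of $B_*$ subsamples and using Jensen's inequality, we have

$$Ee^{\lambda B_*(\widehat G-G)}\le E\prod_{k\le B_*}e^{\lambda Z_k}.$$

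Under RAS or SAS, the right side equals $E(\Psi^{B_*})\le Ee^{B_*(\Psi-1)}$, where $\Psi$ is the mean of $e^{\lambda Z_1}$ given the data.

Following Hoeffding (1963), write $\Psi$ as a convex combination of averages, each over at least $B_*$ disjoint subsamples. For RAS, average over all permutations of the records. For SAS, group the starting points by their residues modulo $n$. Each group has at least $\lfloor N/n\rfloor-1$ members. Two applications of Jensen's inequality give

$$Ee^{B_*(\Psi-1)}\le\sup_{r\ge B_*}\big[E\exp\{(B_*/r)(e^{\lambda Z_1}-1)\}\big]^{r}\le\big\{E\exp(e^{\lambda Z_1}-1)\big\}^{B_*}.$$

Under DC the same final bound follows from independence and $e^z\le\exp(e^z-1)$.

The power series of $\exp(e^z-1)$ has nonnegative coefficients, and $e^{e-1}<6$. Hence $\exp(e^z-1)\le1+z+4z^2$ for $|z|\le1$. Therefore $Ee^{\lambda B_*(\widehat G-G)}\le e^{4B_*\lambda^2v}$. Apply Markov's inequality with $\lambda=\pm\min\{s/(8v),1/2\}$. ∎

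## References

Box, G. E. P. and Watson, G. S. (1962), "Robustness to non-normality of regression tests," *Biometrika*, 49, 93–106.

Cramer, J. S. (1987), "Mean and variance of $R^2$ in small and moderate samples," *Journal of Econometrics*, 35, 253–266.

Dedecker, J., Guedj, O., and Taupin, M.-L. (2024), "Asymptotic confidence interval for $R^2$ in multiple linear regression," arXiv:2401.12598.

Eskenazis, A., Nayar, P., and Tkocz, T. (2018), "Gaussian mixtures: entropy and geometric inequalities," *Annals of Probability*, 46, 2908–2945.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Jonsson, F. (2010), "On the quadratic moment of self-normalized sums," *Statistics & Probability Letters*, 80, 1289–1296.

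Lehmann, E. L. (1966), "Some concepts of dependence," *Annals of Mathematical Statistics*, 37, 1137–1153.

Li, X., Li, R., Xia, Z., and Xu, C. (2020), "Distributed feature screening via componentwise debiasing," *Journal of Machine Learning Research*, 21(24), 1–32.

Ohtani, K. and Tanizaki, H. (2004), "Exact distributions of $R^2$ and adjusted $R^2$ in a linear regression model with multivariate $t$ error terms," *Journal of the Japan Statistical Society*, 34, 101–109.

Pitman, E. J. G. (1937), "Significance tests which may be applied to samples from any populations. II. The correlation coefficient test," *Supplement to the Journal of the Royal Statistical Society*, 4, 225–232.

Scarf, H. (1958), "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 201–209.

Srivastava, A. K., Srivastava, V. K., and Ullah, A. (1995), "The coefficient of determination and its adjusted version in linear regression models," *Econometric Reviews*, 14, 229–240.

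Wu, S., Zhu, X., and Wang, H. (2023), "Subsampling and jackknifing: a practically convenient solution for large data analysis with limited computational resources," arXiv:2304.06231.

Zhu, X., Pan, R., Wu, S., and Wang, H. (2022), "Feature screening for massive data analysis by subsampling" (with supplementary material), *Journal of Business & Economic Statistics*, 40, 1892–1903.
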